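\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\cof}{cof}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of Local Identification in the Instrumental Variable Multivariate Quantile Regression Model}
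\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{kono} shows that a completeness condition locally identifies the cyclically monotone structural functions of an instrumental variable model with a vector outcome.
His proof differentiates a system of Monge--Amp\`ere equations and has to control a moving boundary.
We prove the theorem in about a page by comparing the ranks that two observationally equivalent structures assign to the same observation.
The linearization then reduces to the fundamental theorem of calculus and bounded convergence.
The argument also shows that the theorem holds without smooth densities, convex outcome supports, a piecewise smooth boundary, or second derivatives of the structural functions.

\bigskip
\noindent
{\small\textbf{Keywords---} completeness, IVQR, local identification, multivariate ranks}
\end{abstract}

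\section{Introduction} \label{sec:introduction}

Instrumental variable quantile regression (IVQR), due to \citet{ch}, writes each potential outcome as an increasing function of a scalar rank.
\citet{kono} extends the model to vector outcomes by writing $Y_d = q_d^\ast(U_d)$, where $q_d^\ast$ is cyclically monotone and the rank vector $U_d$ has a known distribution $\mu$.
His main result, Theorem 3.1, is that a discrete instrument locally identifies $q^\ast$ under a completeness condition.

The original proof works with densities.
The model implies a system of Monge--Amp\`ere equations, which is differentiated with respect to the structural function in the dual space of $C^1$.
This step is delicate because a perturbed structural function can leave the support of the outcome, at whose edge the density may jump.
Handling it takes a lemma on the ranges of candidate functions, a uniform differentiability lemma, Jacobi's formula, the Piola identity, and a transport formula for moving domains with a quadratic remainder \citep[Lemmas C.1, C.2, C.4, and C.5]{kono}.
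An abstract local uniqueness result (his Theorem B.1) and a compactness argument complete the proof.

We keep the compactness argument and replace the rest with one identity between random variables.
Suppose that $q = q^\ast + \varepsilon h$ fits the data as well as $q^\ast$ does.
An individual with treatment $D$ and outcome $Y$ then has a true rank $U$ and a rank $V$ imputed by $q$, and
$$
    q_D^\ast(U) = Y = q_D^\ast(V) + \varepsilon h_D(V).
$$
This determines $V - U$ to first order in $\varepsilon$.
Both ranks have distribution $\mu$ given the instrument $Z$, so $\bE[\psi(V) - \psi(U) \mid Z] = 0$ for every test function $\psi$.
After division by $\varepsilon$, the limit of this equation is exactly the equation in the completeness condition.
Both ranks stay in the support of $\mu$, so no boundary term appears, and we never differentiate a density or a determinant.

\bigskip

\noindent
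\textbf{Related literature.}
The model, the completeness condition, and the theorem are those of \citet{kono}, whose proof is the only earlier one we know.
The use of the Arzel\`a--Ascoli theorem on normalized deviations is also his.
Its finite-dimensional prototype appears in \citet{rothenberg}, and \citet{ccln} explain why deviations have to be restricted in infinite dimensions.
Completeness as an identifying assumption comes from \citet{np}.
\citet{gunsilius} uses cyclical monotonicity in a different model, with a continuously distributed endogenous variable.

Recovering unobservables by inverting the structural function is standard \citep{roehrig,matzkin}.
The inverses used here are the multivariate ranks of \citet{cghh}, and Kono uses them to characterize observational equivalence in his Theorem 2.2.
Differentiating a test function along moving points is the usual derivation of the weak continuity equation \citep[Chapter 8]{ags}.
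It also underlies the remark of \citet{brenier} that the polar factorization linearizes to the Helmholtz decomposition.
For the linearization of the Monge--Amp\`ere equation itself, see \citet{gs}.
Our contribution is the observation that this classical calculation, applied to the pair of ranks above, is all the linearization that the theorem needs.

\bigskip

\noindent
\textbf{Organization:}
Section \ref{sec:model} recalls the model.
Section \ref{sec:identification} states the theorem and compares its hypotheses with the original ones, and Section \ref{sec:conclusion} offers closing comments.
Appendix \ref{app:preliminaries} records a standard fact about gradients, and Appendix \ref{app:proofs} contains the proofs.

\section{IV multivariate quantile regression model} \label{sec:model}

Fix an absolutely continuous probability measure $\mu$ on $\bR^p$ whose support $\cU$ is compact and convex.
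Such a set is the closure of its interior, and its boundary is Lebesgue null.
The treatment $D$ and the instrument $Z$ have supports $\cD = \cZ = \{0, \dots, m-1\}$.
As in \citet{kono}, the analysis is conditional on any covariates, which we omit from the notation.
The observables $(Y, D, Z)$ are generated by
\begin{equation} \label{eq:model}
    Y = Y_D, \qquad Y_d = q_d^\ast(U_d) \ \ (d \in \cD), \qquad D = \delta(Z, \nu),
\end{equation}
where $q_d^\ast : \cU \to \bR^p$, and the unobservable $\nu$ may be dependent with the ranks $U_d$.
Recall that a map $g : \cU \to \bR^p$ is \textit{cyclically monotone} if
\begin{equation} \label{eq:cm}
    \sum_{i=1}^k (u^{i+1})' \big(g(u^{i+1}) - g(u^i)\big) \geq 0
\end{equation}
for every finite cycle $u^1, \dots, u^k, u^{k+1} = u^1$ in $\cU$.

\begin{assumption} \label{ass:model}
\mbox{}
\begin{enumerate}[label=(A\arabic*)]
    \item Every $U_d$ has distribution $\mu$, and every $q_d^\ast$ is cyclically monotone.
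    \item Every $U_d$ is independent of $Z$.
    \item The conditional distribution of $U_d$ given $(Z, \nu)$ is the same for all $d$.
\end{enumerate}
\end{assumption}

\begin{definition}
We call $q = (q_d)_{d \in \cD}$ \textit{observationally equivalent} to $q^\ast$ if some model satisfying \eqref{eq:model} and Assumption \ref{ass:model}, with $q$ in place of $q^\ast$, generates the same distribution of $(Y, D, Z)$.
\end{definition}

Write $U \coloneqq U_D$ for the realized rank, so that $Y = q_D^\ast(U)$.
The distributional assumptions are used through the following known fact \citep{ch,kono}, whose short proof we include.

\begin{proposition} \label{prop:ranks}
Let Assumption \ref{ass:model} hold.
(i) We have $U \mid Z \sim \mu$.
(ii) If $q$ is observationally equivalent to $q^\ast$ and every $q_d$ is continuous and injective, then $V \coloneqq q_D^{-1}(Y)$ is defined almost surely, and $V \mid Z \sim \mu$.
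\end{proposition}

\section{Identification} \label{sec:identification}

Let $C^k(\cU; \bR^s)$ consist of the restrictions to $\cU$ of $C^k$ maps defined on a neighborhood of $\cU$, and let $C^\infty(\cU; \bR^s)$ be the intersection of these spaces.
We drop $\bR^s$ when $s = 1$.
To avoid confusion with the treatment, we denote the Jacobian matrix of $g$ by $Jg$.
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector or the operator norm of a matrix.

Equip $\cQ \coloneqq (C^1(\cU; \bR^p))^m$ with the norm $\norm{q}_\cQ \coloneqq \max_{d, i} \sup_{u \in \cU} |q_d^i(u)|$, where $q_d^i$ is the $i$th coordinate of $q_d$.
Given constants $0 < \underline\lambda < \overline\lambda$, let $\tilde\cQ$ be the set of $q \in \cQ$ such that every $q_d$ is cyclically monotone and all eigenvalues of $Jq_d(u)$ lie in $[\underline\lambda, \overline\lambda]$ for all $u \in \cU$.
Given $K > 0$, the parameter space is
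$$
    \cQ_0 \coloneqq
    \Big\{
        q^\ast + \alpha h \in \tilde\cQ
        \ \Big|\
        \alpha \geq 0, \ h \in \cQ, \ \norm{h}_\cQ = 1, \ \max_{d \in \cD} \sup_{u \in \cU} \norm{Jh_d(u)} \leq K
    \Big\}.
$$

\begin{assumption} \label{ass:specification}
The true structural function $q^\ast$ belongs to $\cQ_0$.
\end{assumption}

\begin{definition}
We call $q^\ast$ \textit{locally identified} in $\cQ_0$ if, for some $\varepsilon > 0$, no $q \in \cQ_0$ with $0 < \norm{q - q^\ast}_\cQ < \varepsilon$ is observationally equivalent to $q^\ast$.
\end{definition}

Let $f_{d,z}$ be the Lebesgue density of the measure $\bP(Y \in \cdot\,, D = d \mid Z = z)$.\footnote{By \eqref{eq:secant} below, $q_d^\ast$ has a Lipschitz inverse, so preimages of null sets under $q_d^\ast$ are null. The density therefore exists, and the choice of version does not affect \eqref{eq:completeness}.}
The cofactor matrix of an invertible matrix $A$ is $\cof(A) \coloneqq \det(A) (A^{-1})'$.
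The next assumption is Kono's completeness condition, unchanged.

\begin{assumption} \label{ass:completeness}
Whenever $\kappa_0, \dots, \kappa_{m-1} \in C^1(\cU)$ satisfy
\begin{equation} \label{eq:completeness}
    \int_\cU \nabla\psi(u)'
    \left( \sum_{d \in \cD} f_{d,z}(q_d^\ast(u)) \cof(Jq_d^\ast(u)) \nabla\kappa_d(u) \right) du = 0
\end{equation}
for all $\psi \in C^\infty(\cU)$ and $z \in \cZ$, every gradient $\nabla\kappa_d$ vanishes identically.
\end{assumption}

\begin{theorem} \label{thm:main}
Under Assumptions \ref{ass:model}, \ref{ass:specification}, and \ref{ass:completeness}, the structural function $q^\ast$ is locally identified in $\cQ_0$.
\end{theorem}

This statement contains Theorem 3.1 of \citet{kono}.
That theorem has the same conclusion, in the same norm, for the $C^2$ members of $\cQ_0$.
It assumes in addition that $q^\ast$ is $C^2$, that $\partial\cU$ is piecewise $C^1$, that the support of each $Y_d$ is convex (his Assumption 3.2), and that $f_{d,z}$ is $C^1$ on that support (his Assumption 3.3).

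\begin{remark}
Smoothness of $f_{d,z}$ can fail in simple threshold models of selection.
In the simulation design of \citet[Section 4.2]{kono}, $U = (U^0, U^1)'$ is uniform on $[0,1]^2$ and $q_0^\ast$ is the identity.
The instrument and the treatment can be written as $Z = \bI\{W > 0\}$ and $D = \bI\{W > U^0 - U^1\}$, where $W$ is independent of $U$ and has a symmetric triangular density.
Hence $f_{0,1}(y) = 2\, \bP(0 < W \leq y^0 - y^1)$ on the unit square, and this function has a kink on the diagonal.
For this design, Theorem \ref{thm:main} leaves only completeness to be verified, which we do not attempt here.
\end{remark}

\subsection{Outline of the proof of Theorem \ref{thm:main}}

If the theorem failed, observationally equivalent functions $q^\ast + \varepsilon_n h^n$ would approach $q^\ast$ along a nonzero limiting direction $(\nabla\kappa_d)_{d \in \cD}$.
The ranks $V_n$ that they impute to the data satisfy $(V_n - U)/\varepsilon_n \to -(Jq_D^\ast(U))^{-1} \nabla\kappa_D(U)$, and these quotients are uniformly bounded.
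Since $V_n$ and $U$ have the same distribution given $Z$, it follows that
\begin{equation} \label{eq:moment}
    \bE\left[ \nabla\psi(U)' (Jq_D^\ast(U))^{-1} \nabla\kappa_D(U) \,\middle|\, Z = z \right] = 0
\end{equation}
for all $\psi \in C^\infty(\cU)$ and $z \in \cZ$.
Written as an integral, \eqref{eq:moment} is \eqref{eq:completeness}, so completeness forces the direction to be zero.
Appendix \ref{app:main} gives the details.

\section{Concluding Remarks} \label{sec:conclusion}

Equation \eqref{eq:moment} gives the completeness condition a direct meaning.
Every nonzero gradient perturbation of the structural functions must shift, to first order, the distribution of the imputed ranks for some value of the instrument.
Local identification follows from this property and compactness, whatever the smoothness of the outcome densities or the shape of their supports.
Like the original theorem, our result is local and relies on the bound $K$ in the definition of $\cQ_0$.
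We have not revisited the results of \citet{kono} on latent distributions and estimation.

\appendix

\section{Preliminaries} \label{app:preliminaries}

Let $\cG \coloneqq \{\nabla\kappa \mid \kappa \in C^1(\cU)\}$, a linear space of continuous maps from $\cU$ to $\bR^p$.

\begin{lemma} \label{lem:gradients}
The space $\cG$ contains every continuous cyclically monotone map on $\cU$, and it is closed under uniform convergence.
\end{lemma}

Both assertions are standard, the first being a form of the theorem of \citet{rockafellar}.
We prove them in Appendix \ref{app:gradients}.
Because members of $C^1(\cU)$ must by definition extend beyond $\cU$, that proof uses the following classical result, which plays no other role.

\begin{theorem}[\citealp{whitney}] \label{thm:whitney}
Let $F \subset \bR^p$ be compact, and let $\kappa : F \to \bR$ and $g : F \to \bR^p$ be continuous.
Suppose that $\kappa(v) - \kappa(u) = g(u)'(v-u) + o(\norm{v-u})$ as $\norm{v-u} \to 0$, uniformly over $u, v \in F$.
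Then $\kappa$ extends to a $C^1$ function on $\bR^p$ whose gradient equals $g$ on $F$.
\end{theorem}

\section{Proofs} \label{app:proofs}

\subsection{Proof of Proposition \ref{prop:ranks}}

\begin{proof}
(i) Since $D$ is a function of $(Z, \nu)$, condition (A3) gives, for every Borel set $B$,
$$
    \bP(U \in B \mid Z, \nu)
    = \sum_{d \in \cD} \bI\{D = d\}\, \bP(U_d \in B \mid Z, \nu)
    = \bP(U_0 \in B \mid Z, \nu).
$$
By (A1) and (A2), the conditional expectation of the right side given $Z$ is $\mu(B)$.

(ii) Mark the variables of the equivalent model with tildes.
The map $(y, d) \mapsto q_d^{-1}(y)$ is defined and continuous on the compact set $\{(q_d(u), d) \mid u \in \cU, d \in \cD\}$.
This set contains $(\tilde Y, \tilde D)$ almost surely, and the map sends $(\tilde Y, \tilde D)$ to $\tilde U$.
As $(Y, D, Z)$ and $(\tilde Y, \tilde D, \tilde Z)$ have the same distribution, $V$ is defined almost surely and $(V, Z)$ is distributed as $(\tilde U, \tilde Z)$.
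Now apply (i) to the equivalent model.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

\begin{proof}
For $q \in \tilde\cQ$ and $u, v \in \cU$, the fundamental theorem of calculus gives
\begin{equation} \label{eq:secant}
    q_d(v) - q_d(u) = A_d(u, v)(v - u),
    \qquad
    A_d(u, v) \coloneqq \int_0^1 Jq_d(u + t(v-u))\, dt.
\end{equation}
By Lemma \ref{lem:gradients}, $q_d$ is a gradient, so $Jq_d$ is symmetric.
Thus $A_d(u, v)$ is symmetric with eigenvalues at least $\underline\lambda$, and $q_d$ is injective.
Write $A_d^\ast$ for this matrix when $q = q^\ast$.
It is continuous in $(u, v)$, and $A_d^\ast(u, u) = Jq_d^\ast(u)$.

\medskip
\noindent
\textbf{Step 1}.
Suppose that $q^\ast$ is not locally identified.
Then there are functions $q^n = q^\ast + \varepsilon_n h^n \in \tilde\cQ$, observationally equivalent to $q^\ast$, such that $0 < \varepsilon_n \to 0$, $\norm{h^n}_\cQ = 1$, and $\norm{Jh_d^n} \leq K$ on $\cU$.
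Since $\cU$ is convex, every $h_d^n$ is $K$-Lipschitz.
By the Arzel\`a--Ascoli theorem, we may assume that $h_d^n$ converges uniformly for every $d$.
By Lemma \ref{lem:gradients}, $h_d^n = (q_d^n - q_d^\ast)/\varepsilon_n$ lies in $\cG$, and its limit is $\nabla\kappa_d$ for some $\kappa_d \in C^1(\cU)$.
Since $\norm{h^n}_\cQ = 1$, at least one $\nabla\kappa_d$ is not identically zero.

\medskip
\noindent
\textbf{Step 2}.
Let $V_n \coloneqq (q_D^n)^{-1}(Y)$, which is defined by Proposition \ref{prop:ranks}.
Almost surely, $q_D^\ast(U) = Y = q_D^\ast(V_n) + \varepsilon_n h_D^n(V_n)$ for all $n$, so \eqref{eq:secant} yields
$$
    \Delta_n \coloneqq \frac{V_n - U}{\varepsilon_n} = - A_D^\ast(U, V_n)^{-1} h_D^n(V_n).
$$
Hence $\norm{\Delta_n} \leq \sqrt{p}/\underline\lambda$, and in particular $V_n \to U$.
The same formula and the uniform convergence of $h_d^n$ to the continuous map $\nabla\kappa_d$ now show that, almost surely,
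$$
    \Delta_n \to -(Jq_D^\ast(U))^{-1} \nabla\kappa_D(U).
$$

\medskip
\noindent
\textbf{Step 3}.
Fix $\psi \in C^\infty(\cU)$ and $z \in \cZ$.
By Proposition \ref{prop:ranks}, both $V_n$ and $U$ have distribution $\mu$ given $Z = z$.
Therefore
$$
    0
    = \bE\left[ \frac{\psi(V_n) - \psi(U)}{\varepsilon_n} \,\middle|\, Z = z \right]
    = \bE\left[ \int_0^1 \nabla\psi\big(U + t(V_n - U)\big)' \Delta_n \, dt \,\middle|\, Z = z \right].
$$
The map $\nabla\psi$ is continuous and bounded on $\cU$, so Step 2 and the bounded convergence theorem give \eqref{eq:moment}.

Finally, the change of variables $y = q_d^\ast(u)$ on the interior of $\cU$ shows that the measure $\bP(U \in \cdot\,, D = d \mid Z = z)$ has density $f_{d,z}(q_d^\ast(u)) \det(Jq_d^\ast(u))$.
By symmetry, $\det(Jq_d^\ast)(Jq_d^\ast)^{-1} = \cof(Jq_d^\ast)$.
The expectation in \eqref{eq:moment} is therefore the integral in \eqref{eq:completeness}.
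Assumption \ref{ass:completeness} gives $\nabla\kappa_d \equiv 0$ for every $d$, contradicting Step 1.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gradients}} \label{app:gradients}

\begin{proof}
For a continuous map $g : \cU \to \bR^p$, put $I(u, v) \coloneqq \int_0^1 g(u + t(v-u))'(v-u)\, dt$, so that $I(v, u) = -I(u, v)$.
We claim that $g \in \cG$ if and only if
\begin{equation} \label{eq:triangle}
    I(u, v) + I(v, w) + I(w, u) = 0 \quad \text{for all } u, v, w \in \cU.
\end{equation}
If $g = \nabla\kappa$, then $I(u, v) = \kappa(v) - \kappa(u)$, which gives \eqref{eq:triangle}.
Conversely, assume \eqref{eq:triangle}, fix $w$, and set $\kappa(u) \coloneqq I(w, u)$.
Then $\kappa(v) - \kappa(u) = I(u, v) = g(u)'(v-u) + o(\norm{v-u})$ uniformly, because $g$ is uniformly continuous.
Theorem \ref{thm:whitney} shows that $g \in \cG$.

Condition \eqref{eq:triangle} is preserved under uniform limits, so $\cG$ is closed.
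If $g$ is cyclically monotone, shifting the index in \eqref{eq:cm} gives $\sum_{i=1}^k g(u^i)'(u^{i+1} - u^i) \leq 0$ for every cycle.
For cycles that subdivide the closed path $u \to v \to w \to u$, these are Riemann sums for the left side of \eqref{eq:triangle}, which is thus nonpositive.
Reversing the path shows that it is also nonnegative, so $g \in \cG$.
\end{proof}

\end{document}
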